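# LOWER BOUNDS AND EXACT RATES FOR STOCHASTIC APPROXIMATION WITH GAUSSIAN PROCESS REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAwGP algorithm periodically restarts stochastic approximation (SA) at the maximizer of a Gaussian process (GP) surrogate and takes one uniform sample nearby. Its convergence rate was left open, and experiments suggested that it is no worse than the $n^{-1/3}$ rate of SA. We show that the rate is limited by the *dipole* of the objective at the optimum, which in one dimension is the odd part. We assume a fixed isotropic squared exponential kernel, normal noise of constant variance, standard gains, and an objective that is $C^3$ on a feasible sampling ball around the optimum. For every such objective, mean error $O(n^{-\kappa})$ with $0<\kappa\le1/2$ requires the dipole to be entire of order at most $1/\kappa$. This bound on the exponent is attained for entire objectives of finite order with a unique nondegenerate maximizer. If their dipole has order at most two, the centered error is asymptotically normal at scale $n^{-1/2}(\log n/\log\log n)^{1+d/2}$. On a strongly concave queueing objective, the time-averaged error decays more slowly than every power of $n$.

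## 1 INTRODUCTION

Stochastic approximation (SA), which goes back to Robbins and Monro (1951), is a standard tool for optimizing a function observed with noise. Its finite-difference version is due to Kiefer and Wolfowitz (1952) and is called KW type SA. With suitable gains it locates a nondegenerate maximizer of a $C^3$ objective with error $O_p(n^{-1/3})$ in any dimension (Kushner and Clark 1978).

Yan, Shen, and Jiang (2021) combine KW type SA with Gaussian process (GP) regression. Their algorithm, SAwGP, moves the iterate to the maximizer of the GP posterior mean at regular intervals, and then samples once at random in a ball of fixed radius around it. In their experiments the rate of SA is preserved or improved, and the random sample makes little difference. They pose the theoretical convergence rate as an open problem.

Rates are known for related algorithms when the GP model is correctly specified. Wu et al. (2023) and von Rohr et al. (2026) analyze local Bayesian optimization. The latter obtain a value gap of $\tilde O(1/n)$ under local gradient dominance, for objectives in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel. Kim and Sanz-Alonso (2024) treat posterior mean maximization with global random sampling and no noise.

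Outside its RKHS this kernel is known to be fragile (Yarotsky 2013; Karvonen and Oates 2026). The closest lower bounds are those of Smale and Zhou (2003) and van der Vaart and van Zanten (2011), which give logarithmic rates for approximating or estimating functions of finite smoothness. Exponentially small regularization removes that loss (Lin and Reimherr 2025; Dommel and Lakshmanan 2025), but a fixed prior does not provide it. These lower bounds do not settle the rate of SAwGP, for two reasons. Its design is adaptive, and a surrogate can be inaccurate in norm while its maximizer is accurate.

In this paper we prove a lower bound for each individual objective, under Assumptions 1–3 below. Let $\rho$ be the order, as an entire function, of the first spherical harmonic component of the objective at the optimum.

- If $\rho>2$, the time-averaged error cannot decay with an exponent better than $1/\rho$. Keeping the rate of SA in mean therefore requires $\rho\le3$, whatever the gains, restart period and hyper-parameters.
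- For entire objectives of finite order with a unique nondegenerate maximizer, the exponent is exactly $1/\max\{2,\rho\}$. For $\rho\le2$ we also find the limit law. It does not involve the SA gains, and its scale depends on the dimension.
- For analytic, strongly concave objectives we prove a subpolynomial upper bound. It matches the lower bound on an M/M/1 example.

The main step is an inverse theorem: fast decay of the bias of one derivative at one point forces a function to be entire. It is in the spirit of Bernstein's theorems on polynomial approximation (Varga 1968). We also borrow polynomial extrapolation of analytic functions (Demanet and Townsend 2019), the link between smooth kernels and orthogonal polynomials known from the flat limit (Barthelmé and Usevich 2021), and a telescoping argument from online ridge regression (Zhdanov and Kalnishkan 2013). Normal limits for linear functionals of kernel ridge regression with nonadaptive designs are studied by Tuo and Zou (2024).

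Section 2 gives the setting. Section 3 recalls the algorithm and states and proves the results. Section 4 applies them to examples, and Section 5 concludes.

## 2 PROBLEM FORMULATION

We wish to maximize $h(x)=\mathbb E[Y(x)]$ over a compact convex set $\mathbb X\subset\mathbb R^d$ with nonempty interior. Write $|\cdot|$ for the Euclidean norm, $\mathscr B(x,\delta)$ for a closed ball, and $L_n=\log n/\log\log n$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

### 2.1 KW Type SA

With $\Pi_{\mathbb X}$ the Euclidean projection and $e_i$ the coordinate vectors, one SA iteration is

$$X_{n+1}=\Pi_{\mathbb X}\Big(X_n+a_n\sum_{i=1}^d\frac{Y(X_n+c_ne_i)-Y(X_n-c_ne_i)}{2c_n}\,e_i\Big).\tag{1}$$

**Assumption 1** The positive gains satisfy $c_n=O(n^{-1/8})$ and $a_n/c_n=O(n^{-1/2})$.

This covers the standard choice $a_n\propto n^{-1}$, $c_n\propto n^{-1/6}$. Since (1) may sample outside $\mathbb X$, we take $h$ to be defined on a compact convex set $\mathbb D$ containing $x\pm c_ne_i$ for all $x\in\mathbb X$, $n$ and $i$.

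### 2.2 GP Regression

**Assumption 2** The observation at the $l$th sampled point $x_l$ is $h(x_l)+\xi_l$, where $\xi_l\sim N(0,\sigma^2)$ is independent of $x_l$ and the past, and $\sigma>0$ is known. The prior has constant mean $\mu$ and covariance $K(x,y)=\tau^2e^{-\alpha|x-y|^2}$, with $\mu$ and $\tau,\alpha>0$ fixed.

After subtracting $\mu$ from $h$ we may take $\mu=0$. Let $\mathcal H$ be the RKHS of $K/\sigma^2$. The posterior mean is the minimizer of $\sum_l(Y(x_l)-f(x_l))^2+\|f\|_{\mathcal H}^2$ over $f\in\mathcal H$. By Steinwart et al. (2006), an orthonormal basis of $\mathcal H$ is

$$\frac\tau\sigma\sqrt{\frac{(2\alpha)^{j_1+\dots+j_d}}{j_1!\cdots j_d!}}\;x_1^{j_1}\cdots x_d^{j_d}\,e^{-\alpha|x|^2},\qquad j_1,\dots,j_d\ge0.\tag{2}$$

### 2.3 The Dipole

Let $\delta>0$ be the sampling radius of the algorithm and $\theta$ the point to be located.

**Assumption 3** The ball $\mathbb B=\mathscr B(\theta,\delta)$ lies in $\mathbb X$. The function $h$ is bounded and measurable on $\mathbb D$, is $C^3$ on $\mathbb B$, and satisfies $\nabla h(\theta)=0$.

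With $\omega$ uniform on the unit sphere, the *dipole* of $h$ at $\theta$ is

$$m(s)=\mathbb E[h(\theta+s\omega)\,\omega],\qquad |s|\le\delta.$$

For $d=1$ it equals $(h(\theta+s)-h(\theta-s))/2$. The order of an entire function $g$ is the infimum of those $\varrho>0$ for which $g(z)=O(\exp|z|^\varrho)$. Let $\rho_i$ be the order of the entire extension of the component $m_i$, with $\rho_i=\infty$ if there is no such extension. Put

$$\rho=\max_i\rho_i,\qquad \kappa=1/\max\{2,\rho\}.$$

## 3 ALGORITHM

### 3.1 SAwGP Algorithm

Fix an integer $\eta\ge1$ and $X_1\in\mathbb X$. Cycle $r=1,2,\dots$ has three steps.

**Step 1.** For $(r-1)\eta<n\le r\eta$, output $X_n$, sample at $X_n$ and at all $X_n\pm c_ne_i$, and apply (1).

**Step 2.** Compute the posterior mean $S_r$ from all samples so far. Let $Z_r$ be a measurably chosen maximizer of $S_r$ over $\mathbb X$, and reset $X_{r\eta+1}=Z_r$.

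**Step 3.** Sample at a point $U_r$ drawn uniformly from $\mathscr B(Z_r,\delta)\cap\mathbb X$.

### 3.2 Convergence Rate of SAwGP

Define the time-averaged error $\varepsilon_n=n^{-1}\sum_{l\le n}|X_l-\theta|$. The first theorem does not assume that the algorithm converges.

**Theorem 1** Suppose Assumptions 1–3 hold.

(i) If $2<\rho\le\infty$, then almost surely (a.s.) $\varepsilon_n\ge n^{-1/\rho-o(1)}$ along a deterministic sequence $n\to\infty$.

(ii) If $m$ has no entire extension, then a.s. $\varepsilon_n\ge e^{-CL_n}$ for all large $n$ in a deterministic infinite set.

(iii) Suppose some component of $m$ is a series $\sum_{j\ge1}g_js^{2j+1}$ with radius of convergence greater than $\delta$ and $g_j\ge c^j$ for all $j$. Then a.s. $\varepsilon_n\ge e^{-CL_n}$ for all large $n$.

Since the sequences are deterministic, the bounds also hold for $\mathbb E\varepsilon_n$. In particular, $\mathbb E|X_n-\theta|=O(n^{-1/3})$ is impossible unless the dipole is entire of order at most three. The next theorem shows that the exponent is sharp.

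**Theorem 2** Suppose Assumptions 1–3 hold, $h$ extends to an entire function of finite order on $\mathbb C^d$, $\theta$ is its unique global maximizer on $\mathbb X$, and $H=\nabla^2h(\theta)$ is negative definite. Then

$$\limsup_{n\to\infty}\frac{\log|X_n-\theta|}{\log n}=-\kappa\quad\text{a.s.}$$

Moreover, there are deterministic vectors $\beta_n$, which vanish if $m\equiv0$, with the following properties.

(i) If $\rho>2$, then $\limsup_n\log|\beta_n|/\log n=-\kappa$ and $X_n-\theta=\beta_n+O(n^{-\kappa-c})$ a.s. Hence $X_n-\theta$ is not $O_p(n^{-\kappa'})$ for any $\kappa'>\kappa$.

(ii) If $\rho\le2$, then

$$\frac{\sqrt n}{L_n^{1+d/2}}(X_n-\theta-\beta_n)\Rightarrow N(0,\eta\sigma^2VH^{-2}),\qquad V=\frac1{2^{d+1}\,\Gamma(\frac d2+1)\,\Gamma(\frac d2+2)\,\delta^2}.$$

For strongly concave analytic objectives, the form of the bound in Theorem 1 (ii) and (iii) is also sharp.

**Theorem 3** Suppose Assumptions 1–3 hold, and $h$ is real analytic near $\mathbb D$ and strongly concave on $\mathbb X$. Then a.s. $\varepsilon_n\le e^{-cL_n}$ for all large $n$.

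The theorems rest on two propositions, which need some notation. Translate so that $\theta=0$, and put $\|g\|_*=\sup_{\mathbb D}|g|+\|g\|_{C^3(\mathbb B)}$. We write $A_r\lesssim B_r$ if, for some deterministic $C$, a.s. $A_r\le e^{CL_r}B_r$ for all large $r$. Note that $e^{CL_r}=r^{o(1)}$.

Let $\nu_r$ put mass $1/r$ at each sample used by $S_r$. Let $W_r(v)=r^{-1}\sum_l\xi_lv(x_l)$, summed over the same samples. Let $\nu$ be the uniform probability measure on $\mathbb B$ plus an atom of mass $(2d+1)\eta$ at $0$. On $\mathcal H$ define

$$[f,v]_r=\int fv\,d\nu_r+\frac{\langle f,v\rangle_{\mathcal H}}r,\qquad \langle f,v\rangle_t=\int fv\,d\nu+\frac{\langle f,v\rangle_{\mathcal H}}t .$$

The surrogate is characterized by

$$[S_r,v]_r=\int hv\,d\nu_r+W_r(v),\qquad v\in\mathcal H.\tag{3}$$

For $t>0$ and a unit vector $e$, define deterministic functions $f_t$ and $v_t=v_{t,e}$ in $\mathcal H$ by

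$$\langle f_t,v\rangle_t=\int hv\,d\nu,\qquad \langle v_t,v\rangle_t=e\cdot\nabla v(0),\qquad v\in\mathcal H.\tag{4}$$

Thus $b(t)=\nabla f_t(0)$ is the bias of the fitted gradient under the idealized design $\nu$.

**Proposition 1** Under Assumptions 1–3, $\|v_r\|_*\lesssim1$, $|W_r(v_r)|\lesssim r^{-1/2}$, $\|S_r-h\|_*\lesssim r^{-\zeta}$, and

$$|e\cdot\nabla S_r(0)-e\cdot b(r)-W_r(v_r)|\lesssim r^{-\zeta}(\varepsilon_{r\eta}+r^{-1/2})+r^{-1/4}|\nabla S_r(0)|,\tag{5}$$

$$\Big|\int v_r^2\,d(\nu_r-\nu)\Big|\lesssim\varepsilon_{r\eta}+r^{-1/4}.\tag{6}$$

Here $\zeta=0$ in general. If $h$ is entire of finite order, one may take some $\zeta\in(0,1/4)$.

Proposition 1 says that an accurate run must reproduce the bias $b$. The second proposition determines the size of this bias. Put $\underline b(t)=\min_{t\le s\le2t}|b(s)|$.

**Proposition 2** Suppose Assumptions 2 and 3 hold.

(a) If $m\equiv0$, then $b\equiv0$. If $\rho<\infty$, then $|b(t)|\le t^{-\kappa+o(1)}$.

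(b) In case (i) of Theorem 1, $\underline b(t)\ge t^{-1/\rho-o(1)}$ along some sequence $t\to\infty$. In case (ii), $\underline b(t)\ge e^{-CL_t}$ along some sequence $t\to\infty$. In case (iii), every interval $[xe^{-CL_x},x]$ with $x$ large contains a $t$ with $\underline b(t)\ge e^{-CL_t}$.

(c) $\int v_t^2\,d\nu\sim VL_t^{d+2}$ as $t\to\infty$.

### 3.3 Proof of Proposition 1

We use one concentration fact repeatedly. Suppose that for each $r$ we have at most $e^{CL_r}$ sums of $O(r)$ martingale differences, each conditionally sub-Gaussian with deterministic scale $s_r$. By Azuma's inequality and the Borel–Cantelli lemma, a.s. all these sums are at most $s_r\sqrt r\log r$ in absolute value for large $r$.

We also use a consequence of convexity. With $s_0=\delta/\operatorname{diam}\mathbb X$,

$$(1-s_0)z+s_0\mathbb B\subset\mathscr B(z,\delta)\cap\mathbb X\qquad\text{for all }z\in\mathbb X.\tag{7}$$

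Put $\|v\|_{*,r}=\|v\|_*+r^{-1/2}\|v\|_{\mathcal H}$.

**Lemma 1** Uniformly in $v\in\mathcal H$,

$$\|v\|_{*,r}^2\lesssim\langle v,v\rangle_r,\qquad \|v\|_{*,r}^2\lesssim[v,v]_r,\qquad |W_r(v)|\lesssim r^{-1/2}\|v\|_{*,r}.$$

*Proof.* By (2), $v$ is entire and $|v(z)|\le C\|v\|_{\mathcal H}e^{2\alpha|z|^2}$ on $\mathbb C^d$. Let $\bar v$ be its Taylor polynomial of degree $N=\lceil10L_r\rceil$. Cauchy's estimates give, for large $r$,

$$\|v-\bar v\|_*\le C^NN^{-N/2}\|v\|_{\mathcal H}\le r^{-4}\|v\|_{\mathcal H}.\tag{8}$$

For a polynomial $q$ of degree at most $2N$, three norms agree up to factors $C^N$: the norm of its coefficient vector, $\|q\|_*$, and its $L^2$ norm on any ball of radius $s_0\delta$ in $\mathbb X$. To see this, expand $q$ in tensor Legendre polynomials on an inscribed cube; the Legendre polynomial of degree $j$ has coefficients at most $C^j$. Together with (8), this proves the first bound.

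By (7), the conditional mean of $q(U_s)^2$ given the past is at least $C^{-N}\|q\|_*^2$. Apply the concentration fact to the conditionally centered monomials in $U_s$ of degree at most $2N$. It follows that $\|q\|_*^2\lesssim r^{-1}\sum_{s<r}q(U_s)^2$ for all $q$ of degree at most $N$. With (8), this proves the second bound.

The same fact gives $|W_r(q)|\lesssim r^{-1/2}$ for all monomials $q$ of degree at most $N$. The third bound follows from (8) and $\sum_l|\xi_l|=O(r)$. ∎

**Lemma 2** With $\zeta$ as in Proposition 1, $\|S_r-h\|_*$, $\|f_r-h\|_*$ and $\|S_r-f_r\|_{*,r}$ are all $\lesssim r^{-\zeta}$.

*Proof.* Take $f\in\mathcal H$ and put $v=S_r-f$. By (3),

$$[v,v]_r=\int(h-f)v\,d\nu_r-r^{-1}\langle f,v\rangle_{\mathcal H}+W_r(v).$$

Lemma 1 then gives $\|S_r-f\|_{*,r}\lesssim\|h-f\|_*+r^{-1/2}(\|f\|_{\mathcal H}+1)$. By (4), the same bound holds for $f_r-f$. Choosing $f=0$ proves the case $\zeta=0$.

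Now let $q$ be a polynomial of degree at most $N'=\lfloor L_r/2\rfloor$ with $\sup_{\mathbb D}|q|=O(1)$. By (2),

$$\|qe^{-\alpha|x|^2}\|_{\mathcal H}\le C^{N'}\sqrt{N'!}=r^{1/4+o(1)}.\tag{9}$$

If $h$ is entire of finite order, then $he^{\alpha|x|^2}$ has an entire extension of order less than some finite $\varrho$. Take $q$ to be its Taylor polynomial of degree $N'$, and $f=qe^{-\alpha|x|^2}$. Cauchy's estimates give $\|h-f\|_*\le C^{N'}N'^{-N'/\varrho}=r^{-1/(2\varrho)+o(1)}$. With (9), this yields a positive $\zeta$. ∎

We now prove the proposition. Lemma 1 gives $\|v_r\|_{*,r}^2\lesssim e\cdot\nabla v_r(0)\le C\|v_r\|_*$. Hence $\|v_r\|_{*,r}\lesssim1$ and $|W_r(v_r)|\lesssim r^{-1/2}$. Reflection in the origin preserves $\langle\cdot,\cdot\rangle_r$, so $v_r$ is odd.

Put $g=S_r-h$ and $G=gv_r$. Then $\|G\|_*\lesssim r^{-\zeta}$, $G(0)=0$ and $\nabla g(0)=\nabla S_r(0)$. By (3) and (4),

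$$e\cdot\nabla S_r(0)-e\cdot b(r)-W_r(v_r)=\int G\,d(\nu-\nu_r).$$

The atom of $\nu$ contributes nothing. We treat the two kinds of samples separately.

*SA samples.* The finitely many $n$ with $c_n>\delta/2$ contribute $O(\|G\|_*/r)$. For the others, replacing $X_n$ by $0$ changes each sampled value of $G$ by at most $C\|G\|_*|X_n|$. This uses the Lipschitz bound if $|X_n|\le\delta/2$ and boundedness otherwise. After the replacement, oddness of $v_r$ gives

$$|G(c_ne_i)+G(-c_ne_i)|=|v_r(c_ne_i)|\,|g(c_ne_i)-g(-c_ne_i)|\lesssim c_n^2|\nabla g(0)|+c_n^4\|g\|_*.$$

By Assumption 1, the averages of $c_n^2$ and $c_n^4$ over $n\le r\eta$ are $O(r^{-1/4})$ and $O(r^{-1/2})$. So the contribution of these samples is bounded as in (5).

*Uniform samples.* By (7) and $\mathbb B\subset\mathbb X$, the conditional law of $U_s$ is within $C|Z_s|$ of the uniform law on $\mathbb B$ in total variation. Hence $r^{-1}$ times the sum over $s<r$ of the integrals of $G$ against these laws differs from $\int G\,d\nu$ by at most $C\|G\|_*(\varepsilon_{r\eta}+1/r)$.

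For the centered sum, write $G=(f_r-h)v_r+(S_r-f_r)v_r$. The first term is deterministic, so the concentration fact applies to it directly. By (8) and Lemma 2, the second is uniformly within $r^{-3}$ of a polynomial of degree at most $2N$ with coefficients $\lesssim r^{-\zeta}$, and the fact applies to each monomial. Both terms contribute $\lesssim r^{-\zeta-1/2}$.

This proves (5). The same argument with the deterministic function $g=v_r$ proves (6). ∎

### 3.4 Proof of Proposition 2

**Reduction to one variable.** Let $T$ be the integral operator of $K/\sigma^2$ on $L^2(\nu)$. By (4), $f_t=tT(I+tT)^{-1}h$. Fix a coordinate $i$. The map $q\mapsto x_ie^{-\alpha|x|^2}q(|x|^2)$ is an isometry from $L^2(w)$ onto a subspace of $L^2(\nu)$, where

$$w(u)=(2\delta^d)^{-1}u^{d/2}e^{-2\alpha u},\qquad0\le u\le\delta^2.$$

The projection of $h$ onto this subspace corresponds to the function $p$ given by

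$$p(s^2)=d\,e^{\alpha s^2}m_i(s)/s.\tag{10}$$

For any $C^1$ function in place of $h$, the value of (10) at zero is its $i$th partial derivative at the origin. In particular $p(0)=0$.

With $(a)_l$ the rising factorial, the moments of $\omega$ give

$$\mathbb E[e^{2\alpha s\,x\cdot\omega}\omega_i]=x_i\sum_{l\ge0}\frac{(\alpha s)^{2l+1}|x|^{2l}}{l!\,(d/2)_{l+1}}.$$

So the self-adjoint operator $T$ preserves the subspace and acts on it by

$$Tq=\sum_{l\ge0}\gamma_l\langle u^l,q\rangle_w\,u^l,\qquad\gamma_l=\frac{d\,\tau^2\alpha^{2l+1}}{\sigma^2\,l!\,(d/2)_{l+1}}.$$

Consequently $b_i(t)$ is the value at $u=0$ of $tT(I+tT)^{-1}p$. In particular $m\equiv0$ implies $b\equiv0$.

**Orthogonal polynomials.** Let $\pi_k$ be the monic orthogonal polynomials for $w$. Put

$$P_k=\pi_k/\|\pi_k\|_w,\qquad p_k=\langle p,P_k\rangle_w,\qquad D_k=\sqrt{\gamma_k}\,\|\pi_k\|_w.$$

For $q\in C^k[0,\delta^2]$ we have the classical formula

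$$\langle q,P_k\rangle_w=\|\pi_k\|_w\,q^{(k)}(u_0)/k!\quad\text{for some }u_0\in[0,\delta^2].\tag{11}$$

Indeed, $q$ minus its projection onto degree at most $k$ has at least $k+1$ zeros, and Rolle's theorem applies.

**Lemma 3**

(a) $\|\pi_k\|_w\asymp(\delta^2/4)^k$, $D_{k+1}/D_k\asymp1/(k+1)$, and $|P_{k+1}(0)/P_k(0)|\asymp1$.

(b) $\Phi_j:=\sum_{k\le j}P_k(0)^2\sim V(2j)^{d+2}$.

(c) In the basis $(P_k)$, $T=DMD$, where $D=\operatorname{diag}(D_k)$ and $M$ is positive and bounded with a bounded inverse.

*Proof.* (a) The polynomial $\pi_k$ has least norm among monic polynomials of degree $k$. Dropping $e^{-2\alpha u}$ from $w$ therefore changes $\|\pi_k\|_w$ by a bounded factor. The explicit Jacobi norms (Szegő 1975, chapter 4) give the first claim, and the second follows.

The same estimate holds for the monic orthogonal polynomials $\tilde\pi_k$ of the weight $uw$. Orthogonality gives

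$$u\tilde\pi_k=\pi_{k+1}+\frac{\|\tilde\pi_k\|_{uw}^2}{\|\pi_k\|_w^2}\pi_k.$$

Setting $u=0$ proves the third claim.

(b) Without the factor $e^{-2\alpha u}$, the Jacobi formulas give $P_k(0)^2=2\delta^{-2}(2k+\frac d2+1)\binom{k+d/2}{k}^2$, whose partial sums have the stated asymptotics. In general, $\Phi_j$ is the maximum of $q(0)^2/\|q\|_w^2$ over polynomials of degree at most $j$. Multiply $q$ by a fixed polynomial that approximates $e^{\alpha u}$ or $e^{-\alpha u}$ uniformly. This compares the two maxima, in either direction, up to a factor arbitrarily close to one and a fixed shift of $j$.

(c) Write $u^l=\sum_{k\le l}A_{lk}\pi_k$. Both $|A_{lk}|$ and $|(A^{-1})_{lk}|$ are at most $\binom lk\delta^{2(l-k)}$. The first bound follows from (11), and the second holds because the zeros of $\pi_l$ lie in $[0,\delta^2]$.

Put $Q_{lk}=\sqrt{\gamma_l/\gamma_k}\,A_{lk}$. Since $\sqrt{\gamma_l/\gamma_k}\le\alpha^{l-k}k!/l!$ for $k\le l$, the entries of the triangular matrices $Q$ and $Q^{-1}$ are at most $(\alpha\delta^2)^{l-k}/(l-k)!$ in absolute value. Both operators thus have norm at most $e^{\alpha\delta^2}$. Finally, $T=DQ^{\mathsf T}QD$. ∎

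The location of the zeros and Lemma 3 (a) give $|P_k(z)|\le C^{k+1}(1+|z|)^k$ on $\mathbb C$. Hence $p$ is entire if $|p_k|^{1/k}\to0$. Put

$$y_*=\liminf_k\frac{\log(1/|p_k|)}{\log k!}\ge0.$$

If $y_*>0$, the same bound shows that $p$ is entire of order at most $1/y_*$. Conversely, if $p$ is entire of order less than $\varrho$, then (11) and Cauchy's estimate give $|p_k|\le C^kk^{-k/\varrho}$. In view of (10),

$$\min\{y_*,1\}=2/\max\{2,\rho_i\}.\tag{12}$$

**The fit is nearly a truncated expansion.** Put $E=\sqrt t\,D$ and $F=E(I+E^2)^{-1}$, with diagonal entries $E_k$ and $F_k$. Woodbury's identity and two applications of the resolvent identity give

$$tT(I+tT)^{-1}=E(M^{-1}+E^2)^{-1}E=E^2(I+E^2)^{-1}+FRF,$$

where $R=(I-M^{-1})+(I-M^{-1})(M^{-1}+E^2)^{-1}(I-M^{-1})$ is bounded uniformly in $t$. For fixed $t$ the fitted coefficients are $O(D_k)$, so their series converges uniformly and may be evaluated at zero. Therefore

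$$\Big|b_i(t)-\sum_k\frac{E_k^2}{1+E_k^2}p_kP_k(0)\Big|\le C\sum_kF_k|P_k(0)|\sum_lF_l|p_l|.\tag{13}$$

Let $t$ be large, $j=j(t)=\max\{k:E_k\ge1\}$ and $\phi_k=\min\{E_k,1/E_k\}$. Then $E_k\ge1$ exactly for $k\le j$, and $j\sim L_t/2$. From (13),

$$\Big|b_i(t)-\sum_{k\le j}p_kP_k(0)\Big|\le C\sum_k\phi_k|P_k(0)|\sum_l\phi_l|p_l|.\tag{14}$$

Put $\Delta(k,l)=\min\{k!/l!,\,l!/k!\}$ and $\phi^*=\max\{\phi_j,\phi_{j+1}\}\le1$. By Lemma 3 (a),

$$\phi_k\le\phi^*C^{j-k}\Delta(k,j)\ \ (k\le j),\qquad\phi_k\le\phi^*C^{k-j-1}\Delta(k,j+1)\ \ (k>j).\tag{15}$$

For $k\ne j$ we have $\Delta(k,j)\le1/(j\,(|k-j|-1)!)$. Hence

$$\sum_{k\ne j}C^{|k-j|}\Delta(k,j)^y=O(j^{-y})\qquad\text{for every }y>0.\tag{16}$$

In particular, $\sum_k\phi_k|P_k(0)|\le C\phi^*|P_j(0)|$ and $\sum_l\phi_l|p_l|\le C\|p\|_w$.

**Part (a).** Take $0<y<y'<\min\{y_*,1\}$ and $0<\epsilon<1$. Then $p_k=O(D_k^{y'})$ and $\sum_kp_kP_k(0)=p(0)=0$. Subtract this series in (13), and use $(1+E_k^2)^{-1}\le E_k^{-y}$, $F_l\le E_l^{-y}$ and $F_k\le E_k^\epsilon$. The resulting series converge because $D_k$ decays factorially. Thus $b_i(t)=O(t^{(\epsilon-y)/2})$, and (12) proves the claim.

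**Part (b).** The difficulty is possible cancellation in (14). We avoid it by comparing consecutive truncations at an index whose coefficient dominates the others.

Put $t_j=1/(D_jD_{j+1})$, so that $\log t_j=2\log j!+O(j)$. For large $j$ and $t\in[t_j,2t_j]$ we have $E_j^2\asymp j$ and $E_{j+1}^2\asymp1/j$. Thus $j(t)=j$ and $\phi^*=O(j^{-1/2})$.

Fix $y\in(0,1)$ and an index $k$ with $p_k\ne0$. Let $J$ maximize $|p_l|\Delta(l,k)^y$ over $l$; a maximizer exists because $(p_l)$ is bounded. The function $-\log\Delta$ satisfies the triangle inequality, so

$$|p_J|\ge|p_k|\Delta(J,k)^{-y},\qquad|p_l|\le|p_J|\Delta(l,J)^{-y}\ \text{ for all }l.\tag{17}$$

Suppose $J$ is large, $j\in\{J-1,J\}$ and $t\in[t_j,2t_j]$. By (15), $\phi_J=O(J^{-1/2})$ and $\phi_l\le J^{1/2}C^{|l-J|}\Delta(l,J)$ for $l\ne J$. By (17), and (16) with exponent $1-y$,

$$\sum_l\phi_l|p_l|\le CJ^{y-1/2}|p_J|.$$

The right side of (14) is therefore at most $CJ^{y-1}|p_JP_J(0)|=o(|p_JP_J(0)|)$. The two partial sums in (14), for $j=J-1$ and $j=J$, differ by $p_JP_J(0)$. One of them has absolute value at least $|p_JP_J(0)|/2$. Hence

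$$\underline b(t)\ge|p_JP_J(0)|/4\ge C^{-J}|p_J|\qquad\text{for some }t\in\{t_{J-1},t_J\}.\tag{18}$$

In case (i), choose $i$ with $\rho_i=\rho$, and take $2/\rho<y'<y<1$. By (12), $|p_k|\ge(k!)^{-y'}$ for infinitely many $k$. For these $k$, (17) gives $|p_J|\ge(J!)^{-y'}\Delta(J,k)^{-(y-y')}$. Since $(p_l)$ is bounded, $J\to\infty$ as $k\to\infty$. Then (18) gives $\underline b(t)\ge t^{-y'/2-o(1)}$. Let $y'\downarrow2/\rho$ and take a diagonal sequence.

In case (ii), choose $i$ such that $m_i$ has no entire extension. Then $|p_k|\ge C^{-k}$ for infinitely many $k$. For these $k$, (17) and boundedness give $|\log J!-\log k!|=O(k)$, so $J\sim k$. The point $t$ in (18) satisfies $\log t=2\log k!+O(k)$. Thus $k\sim L_t/2$ and $\underline b(t)\ge e^{-CL_t}$.

In case (iii), the Taylor coefficients of $p$ are nonnegative, and the $k$th is at least $c^k$ for $k\ge1$. By (11), $p_k\ge C^{-k}$ for every $k\ge1$. The preceding argument now supplies, for every large $k$, a suitable $t$ with $\log t=2\log k!+O(k)$. These points meet every interval in the statement.

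**Part (c).** By rotation invariance take $e=e_i$. By (4), $b_i(t)=\int hv_t\,d\nu$. This identity and (14) hold with any element of $L^2(\nu)$ in place of $h$. So the functional represented by $v_t$ differs in norm by $O(|P_j(0)|)$ from the functional $h\mapsto\sum_{k\le j}p_kP_k(0)$, whose norm is $\Phi_j^{1/2}$. Lemma 3 (b) gives $P_j(0)^2=\Phi_j-\Phi_{j-1}=o(\Phi_j)$. Hence $\int v_t^2\,d\nu\sim\Phi_{j(t)}\sim VL_t^{d+2}$. ∎

### 3.5 Proofs of the Theorems

*Proof of Theorem 1.* We have $\|S_r\|_*\lesssim1$. If $|Z_r|<\delta$, then $Z_r$ is interior to $\mathbb X$ and $\nabla S_r(Z_r)=0$, so $|\nabla S_r(0)|\lesssim|Z_r|$. This bound is trivial if $|Z_r|\ge\delta$. Thus (5) gives

$$|b(r)|\lesssim|Z_r|+\varepsilon_{r\eta}+r^{-1/2}.$$

Average over the integers $r\in[t,2t]$, recalling that $Z_r=X_{r\eta+1}$. With $n=\lceil3\eta t\rceil$ we obtain, a.s. for all large $t$,

$$\underline b(t)\le e^{CL_n}(\varepsilon_n+n^{-1/2}).$$

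Parts (i) and (ii) now follow from Proposition 2 (b). For part (iii), given a large $n$, apply that proposition with $x=n/(4\eta)$ and put $n'=\lceil3\eta t\rceil\le n$. Then $\varepsilon_n\ge(n'/n)\varepsilon_{n'}\ge e^{-CL_n}$. ∎

For the remaining proofs, note that $h$ is bounded, the projection is nonexpansive and $a_n/c_n=O(n^{-1/2})$. Hence, for $r\eta<n\le(r+1)\eta$,

$$|X_n-Z_r|\lesssim r^{-1/2}\quad\text{and}\quad X_n-Z_r=O_p(r^{-1/2}).\tag{19}$$

*Proof of Theorem 2.* Here $\rho<\infty$ and $\zeta>0$. Since $\|S_r-h\|_*\to0$, we have $Z_r\to0$ a.s. Eventually $\nabla S_r(Z_r)=0$, and therefore

$$\nabla S_r(0)=-\big(H+O(|Z_r|+\|S_r-h\|_*)\big)Z_r.\tag{20}$$

By (5), (20) and Proposition 2 (a), $|Z_r|\le r^{o(1)}(r^{-\kappa}+r^{-\zeta}\varepsilon_{r\eta})$. If $\varepsilon_n\le n^{-a+o(1)}$, this and (19) bound both $|X_n|$ and $\varepsilon_n$ by $n^{-\min\{\kappa,a+\zeta\}+o(1)}$. Starting at $a=0$, finitely many steps give $|X_n|+\varepsilon_n\le n^{-\kappa+o(1)}$ a.s.

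Substitute this bound in (5) and (20). Writing $\mathbf W_r=(W_r(v_{r,e_i}))_{i\le d}$, we obtain

$$Z_r=-H^{-1}(b(r)+\mathbf W_r)+O(r^{-\kappa-c})\quad\text{a.s.}\tag{21}$$

For $n>\eta$ define $\beta_n=-H^{-1}b(\lfloor(n-1)/\eta\rfloor)$.

If $\rho>2$, then $\kappa<1/2$, so $\mathbf W_r$ and the term in (19) are absorbed by the remainder. Proposition 2 (a) and (b) give part (i) and the value of the limit superior.

Suppose $\rho\le2$. For a unit vector $e$, the variable $e\cdot\mathbf W_r=W_r(v_{r,e})$ is a sum of conditionally normal martingale differences. Each has conditional variance $\lesssim r^{-2}$. By (6) and Proposition 2 (c), these variances sum to

$$\frac{\sigma^2}r\int v_r^2\,d\nu_r\sim\frac{\sigma^2VL_r^{d+2}}r\quad\text{a.s.}$$

A martingale array is asymptotically standard normal if its summed conditional variances tend to one in probability and the conditional Lindeberg condition holds (Hall and Heyde 1980, corollary 3.1). Both conditions hold here after normalization. The Cramér–Wold device, (19), (21) and $r\sim n/\eta$ prove part (ii).

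The limit has a density and $L_n\to\infty$, so $\mathbb P(|X_n|\le n^{-1/2})\to0$ whatever the centering. Hence a.s. $|X_n|>n^{-1/2}$ infinitely often, which gives the limit superior in this case. ∎

*Proof of Theorem 3.* Consider the noise-free criterion $\sum_l(h-f)^2(x_l)+\|f\|_{\mathcal H}^2$ on the points used by $S_r$. Let $S_r^0$ be its minimizer, $\Lambda_r$ its minimum, and $g_r=h-S_r^0$. By (3) and Lemma 1, $\|S_r-S_r^0\|_*\lesssim r^{-1/2}$.

The next criterion includes new samples at $Z_r$ and $U_r$. Its value at $S_r^0+v$ is at least

$$\Lambda_r+r[v,v]_r+(g_r-v)^2(Z_r)+(g_r-v)^2(U_r).$$

For large $r$, Lemma 1 gives $r[v,v]_r\ge v(Z_r)^2+v(U_r)^2$. Thus

$$\Lambda_{r+1}-\Lambda_r\ge\tfrac12\big(g_r(Z_r)^2+g_r(U_r)^2\big).$$

Since $S_r(Z_r)\ge S_r(U_r)$, we also have $h(U_r)-h(Z_r)\le|g_r(U_r)|+|g_r(Z_r)|+2\|S_r-S_r^0\|_*$. Summing gives

$$\sum_{s<r}\big(h(U_s)-h(Z_s)\big)_+^2\le C\Lambda_r+r^{o(1)}\quad\text{a.s.}\tag{22}$$

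A function real analytic near a convex body is approximated uniformly on it by polynomials of degree $N$ with error $O(e^{-cN})$ (Siciak 1962). Applying this to $he^{\alpha|x|^2}$ and using (9), we get $\Lambda_r\le Cre^{-cL_r}$.

For $z\in\mathbb X$ and $|x|\le c_1|z|$ with $c_1$ small, strong concavity gives $h(x)-h(z)\ge c|z|^2$. By concavity, $h((1-s_0)z+s_0x)-h(z)\ge s_0c|z|^2$. By (7), these points fill a ball of radius $s_0c_1|z|$ in the sampling region around $z$. So the $s$th term in (22) has conditional mean at least $c|Z_s|^{d+4}$.

The terms in (22) are bounded, and the concentration fact yields $r^{-1}\sum_{s<r}|Z_s|^{d+4}\le e^{-cL_r}$ for large $r$. Jensen's inequality and (19) finish the proof. ∎

## 4 EXAMPLES

The following statements are consequences of the theorems under Assumptions 1 and 2. No simulation is involved.

### 4.1 Simple Problems

Choose the service rate $x$ of an M/M/1 queue with unit arrival rate so as to minimize $x$ plus the mean number in the system. The objective, observed with the normal noise of Assumption 2, is

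$$h(x)=-x-\frac1{x-1},\qquad\mathbb X=[3/2,3].$$

Take $\delta\le1/2$ and $c_n\le1/4$. The function is analytic and strongly concave, with $\theta=2$ and $m(s)=s^3/(1-s^2)$. By Theorem 1 (iii) and Theorem 3, a.s. for all large $n$,

$$n^{-C/\log\log n}\le\varepsilon_n\le n^{-c/\log\log n}.$$

KW type SA with $a_n=1/n$ and $c_n=n^{-1/6}/4$ has error $O_p(n^{-1/3})$ on the same problem.

Every exponent in $(0,1/2)$ occurs in every dimension. Let $\mathscr B(0,\delta)\subset\mathbb X$ and $2<\rho<\infty$. For small $\epsilon>0$, the objective

$$h(x)=-|x|^2+\epsilon x_1\sum_{j\ge1}\frac{|x|^{2j}}{(j!)^{2/\rho}}$$

is strongly concave on $\mathbb X$, and its dipole has order $\rho$. SAwGP converges a.s. with exponent exactly $1/\rho$, so it is not $O_p(n^{-1/3})$ when $\rho>3$. If the factor $x_1$ is replaced by $x_1^2$, the objective still has order $\rho$, but its dipole vanishes and the exponent becomes $1/2$.

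### 4.2 Well Known Problems

The four experiments of Yan, Shen, and Jiang (2021) satisfy Assumptions 1–3 at the global maximizer. Their quadratic, Rosenbrock and trigonometric functions are entire of order at most two, so Theorem 2 (ii) applies. This is consistent with the improvement over SA that they observed. The quadratic and trigonometric functions have $m\equiv0$, so their error has exact order $n^{-1/2}L_n^{1+d/2}$ in probability.

Their Schwefel function is, up to a constant, $g(x_1)+g(x_2)$ with $g(x)=x\sin\sqrt{|x|}$. Its maximizer is $(\theta_0,\theta_0)$ with $\theta_0\approx203.8$. The coefficient of $s^{2j+1}$ in $m_1$ is that of the odd part of $g(\theta_0+s)$, multiplied by $\mathbb E\omega_1^{2j+2}\asymp j^{-1/2}$. This odd part is singular at $s=\theta_0$, so $m_1$ is not entire. By Theorem 1 (ii), the mean distance to the maximizer has no polynomial rate. This is an asymptotic statement, and the effect need not be visible within a thousand iterations.

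## 5 CONCLUSIONS

Under Assumptions 1–3, SAwGP can keep the mean rate of SA only if the dipole of the objective is entire of order at most three. For entire objectives of finite order with a unique nondegenerate maximizer, the dipole determines the exponent exactly. On that class the leading bias and variance both come from the random sampling step, and the SA gains enter neither.

Our proofs use a fixed isotropic kernel and a sampling ball of fixed radius inside the feasible set. They do not cover unequal length scales, estimated hyper-parameters, boundary maximizers, or the version of SAwGP without random sampling. Since the bias arises from fitting over a ball that never shrinks, letting $\delta$ decrease is a natural modification to study.
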